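# Projected Extragradient Method without Saddle Points: The Exact Smoothness Threshold for Convergence to a Unique Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's projected extragradient method converges when the Lagrangian of a continuously differentiable convex program has a saddle point, and is unbounded otherwise. We ask whether it still solves the program in the second case. The primal iterates are shown to be bounded whenever the solution set is nonempty and bounded. Now consider the uniquely solvable programs whose constraint gradients have a given concave modulus of continuity $\omega$, up to a constant factor on each bounded set. We prove that the primal iterates converge to the solution, for all these programs and all starting points, if and only if

$$\int_0^1\frac{d\tau}{\sqrt{\tau}\,\omega(\tau)}=\infty .$$

For Hölder continuous gradients this means an exponent of at least $1/2$. No constraint qualification is assumed, and the objective gradient need only be continuous. When the integral is finite, we construct a program in five variables and a starting point for which every iterate violates a constraint by at least one.

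**Keywords:** convex programming; extragradient; inexact searches; constraint qualification; modulus of continuity; last iterate.

## 1 Introduction

We study the convex program

$$\min\{f(x)\mid x\in X,\ g_i(x)\le 0,\ 1\le i\le m\}.\tag{CP}$$

Throughout, $X\subset\mathbb R^n$ is nonempty, closed and convex, and $f,g_i:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable. The optimal value is $f^*$ and the solution set is $X^*$. Put

$$G=(g_1,\dots,g_m)^T,\qquad D=X\times\mathbb R^m_+,\qquad L(x,y)=f(x)+\langle G(x),y\rangle .$$

The constraint violation is $h(x)=\|G(x)_+\|$. The set $D^*$ of saddle points of $L$ over $D$ is the solution set of the variational inequality on $D$ for the continuous monotone operator

$$T(x,y)=(\nabla_xL(x,y),\,-G(x)).$$

Korpelevich [5] introduced the extragradient method for Lipschitz continuous $T$. Sun [14] used a line search to dispense with that assumption. He proved that the iterates $u^k=(x^k,y^k)$ converge if $D^*\ne\emptyset$ and are unbounded if $D^*=\emptyset$. Without a constraint qualification, however, $D^*$ can be empty although (CP) has a solution. An example is $\min\{x\mid x^2\le0\}$. The question remains whether the method solves (CP) itself.

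The later theory of extragradient methods for Hölder continuous operators, such as [2, 15], assumes that the variational inequality is solvable. Results without multipliers are known for other methods. Ryu, Liu and Yin [10] proved convergence of objective values, in the mean and along a subsequence, for Douglas–Rachford splitting under strong duality. Malitsky [6] treated the averaged iterates of the primal-dual hybrid gradient method for linear constraints. Andrews, Carpentier and Taylor [1] obtained primal convergence for augmented Lagrangian methods, which solve a minimization problem at every step. These analyses use a fixed nonexpansive map, linear constraints, or a proximal iteration on the dual function. None of these is available for Sun's method, whose step sizes may tend to zero as the multipliers grow.

**Definition 1.1.** *A modulus is a concave increasing bijection $\omega$ of $[0,\infty)$. Problem (CP) is of class $\omega$ if for each bounded $K\subset X$ there is a constant $C_K$ such that*

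$$\|\nabla g_i(x)-\nabla g_i(x')\|\le C_K\,\omega(\|x-x'\|),\qquad x,x'\in K,\quad 1\le i\le m .$$

Only the behavior of $\omega$ near zero matters. Our main result, Theorem 4.2, is that the unmodified method gives $x^k\to x^*$ for all programs of class $\omega$ with a unique solution $x^*$, and all starting points, exactly when

$$\int_0^1\frac{d\tau}{\sqrt\tau\,\omega(\tau)}=\infty.\tag{1.1}$$

For programs with a nonempty bounded solution set, the same condition characterizes asymptotic feasibility and finite termination of Sun's stopping test. If there are several solutions, (1.1) also gives $\liminf f(x^k)=f^*$, but we do not prove that every cluster point is optimal.

The proof replaces the missing saddle points by sets of points with small residual. Its main estimate, Lemma 4.4, bounds the oscillation of the multipliers by that of the primal iterates. We use the known view of an extragradient step as an approximate proximal step [8, 13]. Comparing an iteration with itself at two times has precedents in nonlinear semigroup theory [4] and in last-iterate analysis [11].

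## 2 Preliminaries and Several Lemmas

Let $P_D$ be the Euclidean projection onto $D$, let $N_D$ be the normal cone, and write $u(\alpha)=P_D(u-\alpha T(u))$. The operator $A=T+N_D$ is maximal monotone [9]. For $u\in D$ and $r>0$ define

$$\operatorname{res}(u)=\min_{v\in A(u)}\|v\|,\qquad Z_r=\{w\in D\mid \operatorname{res}(w)\le r\},\qquad E_r(u)=\operatorname{dist}(u,Z_r)^2 .$$

The sets $Z_r$ are closed and increase with $r$. For $u=(x,y)$ and $u'=(x',y')$ in $D$ and $v\in A(u)$, convexity gives

$$\langle v,u-u'\rangle\ge\langle T(u),u-u'\rangle\ge L(x,y')-L(x',y).\tag{2.1}$$

**Lemma 2.1** (cf. [3])**.** *For $u\in D$, the quantity $\|u(\alpha)-u\|$ is nondecreasing in $\alpha>0$, and $\|u(\alpha)-u\|/\alpha$ is nonincreasing.*

*Proof.* We have $(u-u(\alpha))/\alpha-T(u)\in N_D(u(\alpha))$. Let $d_i=\|u(\alpha_i)-u\|$. Monotonicity of $N_D$ and the Cauchy–Schwarz inequality give $(d_1/\alpha_1-d_2/\alpha_2)(d_2-d_1)\ge0$, which implies both assertions. □

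**Lemma 2.2.** *(i) For $c\in\mathbb R^{n+m}$ and $\lambda>0$ there is a unique $w=J_\lambda c\in D$ with $v=(c-w)/\lambda\in A(w)$. If $c\in D$, then $\|v\|\le\operatorname{res}(c)$.*

*(ii) If $w=(x,y)\in D$ and $x^*\in X^*$, then*

$$h(x)\le\operatorname{res}(w),\qquad f(x)-f^*\le\operatorname{res}(w)\,\|w-(x^*,0)\| .$$

*Proof.* Existence and uniqueness in (i) are Minty's theorem [7]. For $v'\in A(c)$, monotonicity gives $\langle v'-v,v\rangle\ge0$, so $\|v\|\le\|v'\|$.

For (ii), every $(v_x,v_y)\in A(w)$ satisfies $G(x)\le-v_y$. The second bound follows from (2.1) with $u'=(x^*,0)$, since $L(x^*,y)\le f^*$. □

**Lemma 2.3.** *Let $X^*$ be nonempty and bounded, and fix $x^*\in X^*$.*

*(i) There are $c_1,c_2>0$ such that, for all $x,x'\in X$,*

$$\|x-x^*\|\le c_1\big(f(x)-f^*\big)+c_2\big(1+h(x')+\|x-x'\|\big).\tag{2.2}$$

*(ii) For large $Y$, the function $f+Yh$ attains its minimum $p(Y)$ over $X$ at a point $x_Y$. The points $x_Y$ remain bounded, and $p(Y)\uparrow f^*$ as $Y\to\infty$. There is also $y_Y\ge0$ with $\|y_Y\|\le Y$ and $L(x,y_Y)\ge p(Y)$ for all $x\in X$.*

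*(iii) $Z_r\neq\emptyset$ for every $r>0$.*

*Proof.* (i) Choose an open ball with center $x^*$ and radius $R$ containing $X^*$. Let $S$ be the intersection of its boundary with $X$. By compactness there are $M,\delta>0$ with $f-f^*+Mh\ge\delta$ on $S$. Let $K$ bound the subgradients of the convex function $h$ on $S$.

If $\|x-x^*\|\ge R$, put $\mu=R/\|x-x^*\|$, $x_\mu=x^*+\mu(x-x^*)\in S$ and $x'_\mu=x^*+\mu(x'-x^*)$. Then $h(x_\mu)\le h(x'_\mu)+K\mu\|x-x'\|$, and convexity yields

$$\delta\le f(x_\mu)-f^*+Mh(x_\mu)\le\mu\big[f(x)-f^*+Mh(x')+MK\|x-x'\|\big].$$

This gives (2.2) with $c_1=R/\delta$. Inside the ball $f$ is bounded below, so it suffices to enlarge $c_2$.

(ii) For $Y\ge c_2/c_1$, inequality (2.2) with $x'=x$ shows that $f+Yh$ is coercive on $X$. Since $p(Y)\le f^*$, it also gives $\|x_Y-x^*\|\le c_2$. Hence $h(x_Y)\to0$, and $p(Y)\uparrow f^*$. Finally,

$$f(x)+Yh(x)=\max\{L(x,y)\mid y\ge0,\ \|y\|\le Y\}.$$

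The minimax theorem for continuous convex-concave functions with one compact domain [12] provides $y_Y$.

(iii) Let $c=(x^*,y_Y)$, $w=J_1c$ and $v=c-w$. By (2.1), $-\|v\|^2=\langle v,w-c\rangle\ge p(Y)-f^*$. Let $Y\to\infty$. □

## 3 Algorithm

The method is that of [14], without modification.

**Algorithm 1 (PEGM).** Fix $s>0$, $\beta,\eta\in(0,1)$ and $u^0\in D$. For $k=0,1,2,\dots$:

1. Let $\alpha_k$ be the largest $\alpha\in\{s,s\beta,s\beta^2,\dots\}$ satisfying
$$\alpha^2\|T(u^k(\alpha))-T(u^k)\|^2\le\eta\,\|u^k(\alpha)-u^k\|^2.\tag{3.1}$$
2. Set $\bar u^k=u^k(\alpha_k)$ and $u^{k+1}=P_D(u^k-\alpha_kT(\bar u^k))$.

We write $u^k=(x^k,y^k)$, $\bar u^k=(\bar x^k,\bar y^k)$ and

$$\gamma=1-\eta,\qquad \Delta_k=\|u^k-\bar u^k\|,\qquad \rho_k=\Delta_k/\alpha_k,\qquad t_k=\sum_{i<k}\alpha_i .$$

**Remarks on the Algorithm**

(i) We use three results of [14, Lemma 2.4, Theorems 4.1 and 4.2]. The line search terminates. If $D^*\ne\emptyset$, then $u^k$ converges to a point of $D^*$. If $D^*=\emptyset$, then $\{u^k\}$ is unbounded.

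(ii) The stopping test proposed in [14] is

$$\|u^k(s)-u^k\|/s\le\varepsilon.\tag{3.2}$$

By Lemma 2.1, its left side is at most $\rho_k$.

(iii) The projection is nonexpansive, and $(u^k-\bar u^k)/\alpha_k+T(\bar u^k)-T(u^k)\in A(\bar u^k)$. Thus (3.1) implies

$$\|u^{k+1}-\bar u^k\|\le\Delta_k,\qquad \operatorname{res}(\bar u^k)\le2\rho_k.\tag{3.3}$$

(iv) For every $u\in D$ we have the standard estimate

$$\|u^{k+1}-u\|^2\le\|u^k-u\|^2-\gamma\Delta_k^2-2\alpha_k\langle T(\bar u^k),\bar u^k-u\rangle.\tag{3.4}$$

It is the sum of the following three inequalities. The first two come from the projections and the third from (3.1):

$$\begin{aligned}
2\alpha_k\langle T(\bar u^k),u^{k+1}-u\rangle&\le\|u^k-u\|^2-\|u^{k+1}-u\|^2-\|u^k-u^{k+1}\|^2,\\
2\alpha_k\langle T(u^k),\bar u^k-u^{k+1}\rangle&\le\|u^k-u^{k+1}\|^2-\Delta_k^2-\|\bar u^k-u^{k+1}\|^2,\\
2\alpha_k\langle T(\bar u^k)-T(u^k),\bar u^k-u^{k+1}\rangle&\le\eta\Delta_k^2+\|\bar u^k-u^{k+1}\|^2 .
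\end{aligned}$$

## 4 Convergence Properties of the Algorithm

Until the end of the proof of Theorem 4.1 we assume

$$X^*\text{ is nonempty and bounded},\qquad D^*=\emptyset,\tag{H}$$

and fix $x^*\in X^*$. No modulus is involved in this part. The *weighted mean* of a sequence $\{b_i\}$ is $t_k^{-1}\sum_{i<k}\alpha_ib_i$.

**Lemma 4.1.** *We have $t_k\to\infty$ and $\|u^k\|^2=o(t_k)$. The weighted means of $\Delta_i^2$ and $\Delta_i$ tend to zero. Moreover,*

$$\sup_k\sum_{i<k}\alpha_i\big(f(\bar x^i)-f^*\big)<\infty.\tag{4.1}$$

*Proof.* Sum (3.4) with $u=(x^*,y_Y)$ and use (2.1):

$$\|u^k-u\|^2+\gamma\sum_{i<k}\Delta_i^2\le\|u^0-u\|^2+2t_k\big(f^*-p(Y)\big).$$

Since $\{u^k\}$ is unbounded, $t_k\to\infty$. Dividing by $t_k$ and letting first $k$ and then $Y$ tend to infinity gives $\|u^k\|^2+\sum_{i<k}\Delta_i^2=o(t_k)$. The assertions on the means follow from $\alpha_i\le s$ and the Cauchy–Schwarz inequality. For (4.1), take $u=(x^*,0)$ instead. □

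The next inequality takes the place of Fejér monotonicity.

**Lemma 4.2.** *For every $r>0$,*

$$E_r(u^{k+1})-E_r(u^k)\le\alpha_k^2\rho_k(2r-\gamma\rho_k)\le\alpha_k^2r^2/\gamma.\tag{4.2}$$

*Proof.* Let $c\in Z_r$ be nearest to $u^k$. Put $w=J_{\alpha_k}c$ and $v=(c-w)/\alpha_k$. By Lemma 2.2, $\|v\|\le r$, so $w\in Z_r$. Monotonicity of $A$ and (3.4) give

$$\begin{aligned}
\|u^{k+1}-w\|^2&\le\|u^k-w\|^2-\gamma\Delta_k^2-2\alpha_k\langle v,\bar u^k-w\rangle\\
&=\|u^k-c\|^2-\alpha_k^2\|v\|^2+2\alpha_k\langle v,u^k-\bar u^k\rangle-\gamma\Delta_k^2 .
\end{aligned}$$

This proves the first inequality. The second follows by maximizing over $\rho_k$. □

The residuals $\rho_k$ need not decrease. Nevertheless, one small residual has a lasting effect.

**Lemma 4.3.** *If $2\rho_j\le r_0<r$ with $r_0>0$, then for all $k>j$,*

$$E_r(u^k)\le s^2r^2+\frac{4}{\gamma\ln(r/r_0)}\,\max_{j<i\le k}E_{r_0}(u^i).\tag{4.3}$$

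*Proof.* Define

$$\Psi_i=\int_{r_0}^\infty\big(E_b(u^i)-s^2b^2\big)_+\frac{db}{b}.$$

The function $b\mapsto E_b(u^{i+1})-s^2b^2$ is decreasing. By (3.3), it is nonpositive for $b\ge2\rho_i$. Hence there is $b_i\in[0,2\rho_i]$ such that it is positive for $b<b_i$ and nonpositive for $b>b_i$. In particular, $\Psi_{j+1}=0$.

If $b_i\le r_0e^{4/\gamma}$, then $\Psi_{i+1}\le(4/\gamma)E_{r_0}(u^{i+1})$. Otherwise, integrating (4.2) over $(r_0,b_i)$ gives

$$\Psi_{i+1}\le\Psi_i+\alpha_i^2\rho_i\big(2b_i-\gamma\rho_i\ln(b_i/r_0)\big)\le\Psi_i .$$

By induction, $\Psi_k\le(4/\gamma)\max_{j<i\le k}E_{r_0}(u^i)$. Finally, $\Psi_k\ge(E_r(u^k)-s^2r^2)\ln(r/r_0)$. □

We now pass from information about a mean to information about a single iterate. Put

$$V_k=\frac1{t_k}\sum_{i<k}\alpha_i\|x^i-x^*\|^2 .$$

**Lemma 4.4.** *There are a constant $C$ and points $w^k\in D$, $k\ge1$, such that, as $k\to\infty$,*

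$$\delta_k^2:=\|u^k-w^k\|^2+t_k\operatorname{res}(w^k)^2\le CV_k+o(1).\tag{4.4}$$

*Proof.* **Step 1: separating the variables.** By (2.1) and (3.4), for all $x\in X$ and $y\ge0$,

$$2\alpha_iL(\bar x^i,y)+\|y^{i+1}-y\|^2-\|y^i-y\|^2\le2\alpha_iL(x,\bar y^i)+\|x^i-x\|^2-\|x^{i+1}-x\|^2 .$$

The left side depends only on $y$ and the right side only on $x$. Hence some number $2\alpha_i\ell_i$ lies between the two sides for all $x$ and $y$.

For $\tau\in[t_i,t_{i+1})$ set $\bar u(\tau)=\bar u^i$, $\Delta(\tau)=\Delta_i$ and $\ell(\tau)=\ell_i$. Let $P(\tau;x)$ and $Q(\tau;y)$ be the piecewise linear functions of $\tau$ whose values at $t_i$ are $\|x^i-x\|^2$ and $\|y^i-y\|^2$. A prime denotes the derivative in the first argument. Then, almost everywhere,

$$P'(\tau;x)\le2\big[L(x,\bar y(\tau))-\ell(\tau)\big],\qquad Q'(\tau;y)\le2\big[\ell(\tau)-L(\bar x(\tau),y)\big].\tag{4.5}$$

Let $\Lambda(\tau)=\int_0^\tau(\ell-f^*)$. Integrating (4.5) with $x=x^*$ and $y=y_Y$ gives

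$$-Q(0;y_Y)-2\tau\big(f^*-p(Y)\big)\le2\Lambda(\tau)\le P(0;x^*).$$

As $Y$ is arbitrarily large, $\Lambda(\tau)=o(\tau)$.

**Step 2: comparing two times.** Use the first inequality of (4.5) at time $\sigma$ with $x=\bar x(\tau)$. Use the second at time $\tau$ with $y=\bar y(\sigma)$. The Lagrangian terms cancel:

$$P'(\sigma;\bar x(\tau))+Q'(\tau;\bar y(\sigma))\le2\big[\ell(\tau)-\ell(\sigma)\big].$$

Integrate over $a<\sigma<\tau<a+\lambda$ and divide by $\lambda$. Let $M_a$ denote the mean over $[a,a+\lambda]$. By integration by parts, the right side becomes

$$2M_a\big[(2\tau-2a-\lambda)\ell(\tau)\big]=2H(a),\qquad H(a):=\Lambda(a)+\Lambda(a+\lambda)-2M_a[\Lambda].$$

Since $P\ge0$ and $Q(\sigma;\bar y(\sigma))\le\Delta(\sigma)^2$, we obtain

$$M_a\big[Q(a+\lambda;\bar y(\cdot))\big]\le M_a\big[P(a;\bar x(\cdot))\big]+M_a[\Delta^2]+2H(a).\tag{4.6}$$

Let $\tilde y$ be the piecewise linear path with $\tilde y(t_i)=y^i$, and put

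$$c_a=(x^*,\tilde y(a+\lambda)),\qquad \psi(\tau)=\|\bar x(\tau)-x^*\|^2+\Delta(\tau)^2 .$$

We have $Q(a+\lambda;y)\ge\|\tilde y(a+\lambda)-y\|^2$ and $P(a;\bar x(\tau))\le3\psi(a)+3\psi(\tau)$. Thus (4.6) implies

$$M_a\big[\|\bar u-c_a\|^2+\Delta^2\big]\le3\psi(a)+5M_a[\psi]+2H(a).\tag{4.7}$$

**Step 3: choosing a window.** For large $k$ let $t=t_k/4\ge1$ and $\lambda=\sqrt t$. Fix a $C^2$ probability density $\chi\le2$ on $\mathbb R$, supported in $[1,2]$, and set $\chi_t(a)=\chi(a/t)/t$. Then

$$\int\chi_t(a)H(a)\,da=\int\Lambda(\tau)\Big[\chi_t(\tau)+\chi_t(\tau-\lambda)-\frac2\lambda\int_{\tau-\lambda}^{\tau}\chi_t\Big]d\tau .$$

The bracket vanishes outside $[t,3t]$. By the error bound for the trapezoidal rule, it is $O(\lambda^2t^{-3})=O(t^{-2})$. Since $\Lambda=o(t)$ on $[t,3t]$, the integral tends to zero. Also, by Lemma 4.1,

$$\int\chi_t(a)\big(3\psi(a)+5M_a[\psi]\big)\,da\le\frac{16}{t}\int_0^{3t}\psi\le128V_k+o(1).$$

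By (4.7), there are therefore $a\in[t,2t]$ and $\delta>0$ such that, with $c=c_a$,

$$M_a\big[\|\bar u-c\|^2+\Delta^2\big]\le\delta^2,\qquad\delta^2=128V_k+o(1).\tag{4.8}$$

**Step 4: finding a point with small residual.** Write $W(\tau;(x,y))=P(\tau;x)+Q(\tau;y)$. By (3.3) and (4.8), $M_a[W(\cdot\,;c)]\le2\delta^2$. Choose $\tau_1$ in the first third of $[a,a+\lambda]$ and $\tau_2$ in its last third with $W(\tau_i;c)\le9\delta^2$.

Let $w=J_\lambda c$ and $d=\|c-w\|$. Minkowski's inequality gives $|\sqrt{W(\tau_i;w)}-d|\le3\delta$. By (3.4) and monotonicity,

$$-W'(\tau;w)\ge\frac2\lambda\langle c-w,\bar u(\tau)-w\rangle\ge\frac2\lambda\big(d^2-d\,\|\bar u(\tau)-c\|\big).$$

If $d\ge3\delta$, integration from $\tau_1$ to $\tau_2$ yields

$$\tfrac23d^2-2d\delta\le(d+3\delta)^2-(d-3\delta)^2=12d\delta .$$

So $d\le21\delta$ in all cases. It follows that $w\in Z_r$ for $r=21\delta/\sqrt t$, and that $W(\tau_2;w)\le(24\delta)^2$.

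One of the two iterates adjacent to time $\tau_2$ is therefore within $24\delta$ of $w$. Its index is at most $k$, since $\tau_2<t_k$. Summing (4.2) from that index gives

$$E_r(u^k)\le(24\delta)^2+s\,t_kr^2/\gamma .$$

Since $t_kr^2=(42\delta)^2$, a point $w^k\in Z_r$ nearest to $u^k$ satisfies (4.4). For the finitely many remaining $k$, take $w^k=u^k$. □

**Theorem 4.1.** *Assume (H). Then $\{x^k\}$ is bounded. If in addition $\liminf\rho_k=0$, then*

$$h(x^k)\to0,\qquad\liminf f(x^k)=f^*,\qquad\frac1{t_k}\sum_{i<k}\alpha_i\operatorname{dist}(x^i,X^*)^2\to0.\tag{4.9}$$

*If $\liminf\rho_k=0$ and $X^*=\{x^*\}$, then $x^k\to x^*$.*

*Proof.* **Boundedness.** By Lemma 4.1, $V_k=o(t_k)$. Hence (4.4) gives $\operatorname{res}(w^k)\to0$ and $\|w^k\|=o(\sqrt{t_k})$. Let $\xi^k$ be the primal part of $w^k$. Lemma 2.2(ii) shows that

$$h(\xi^k)\to0,\qquad f(\xi^k)-f^*\le o(1)\,\delta_k.\tag{4.10}$$

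Put $B_k=1+\max_{1\le i\le k}\delta_i$. Below, $C$ denotes constants independent of $k$ and $r$. From (4.10) and (2.2) with $x=x'=\xi^i$, we get

$$\|x^i-x^*\|\le CB_k,\qquad 0\le i\le k.\tag{4.11}$$

Fix $r_0$ larger than $2\rho_0$, $\operatorname{res}(u^0)$ and all $\operatorname{res}(w^i)$. Then $E_{r_0}(u^0)=0$, and $E_{r_0}(u^i)\le\delta_i^2$ for $i\ge1$. For $r>r_0$, Lemma 4.3 with $j=0$ gives

$$\operatorname{dist}(u^i,Z_r)\le sr+\kappa_rB_k\quad(0\le i\le k),\qquad \kappa_r=\frac{2}{\sqrt{\gamma\ln(r/r_0)}} .$$

Apply (2.2) with $x=\bar x^i$, taking for $x'$ the primal part of a point of $Z_r$ nearest to $u^i$. Since $h(x')\le r$,

$$\|x^i-x^*\|\le\Delta_i+c_1\big(f(\bar x^i)-f^*\big)+c_2\big(1+r+sr+\kappa_rB_k+\Delta_i\big).$$

By Lemma 4.1, the weighted mean of the right side is at most $C(1+r+\kappa_rB_k)$. With (4.11), this gives $V_k\le CB_k(1+r+\kappa_rB_k)$. This bound is nondecreasing in $k$, so (4.4) implies

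$$B_k^2\le CB_k(1+r+\kappa_rB_k).$$

Choose $r$ so large that $C\kappa_r\le1/2$. Then $B:=\sup_kB_k$ is finite, and $\{x^k\}$ is bounded by (4.11).

**Feasibility.** Suppose that $\liminf\rho_k=0$, and now let $0<r_0<r$ be arbitrary. Choose $j$ such that $2\rho_j\le r_0$ and $\operatorname{res}(w^i)\le r_0$ for all $i>j$. By Lemma 4.3,

$$\limsup_kE_r(u^k)\le s^2r^2+\frac{4B^2}{\gamma\ln(r/r_0)} .$$

Letting $r_0\to0$ shows that every cluster point of $\{x^k\}$ is within $sr$ of the set $\{h\le r\}$. Since $r$ is arbitrary, all cluster points are feasible. Thus $h(x^k)\to0$ and $\liminf f(x^k)\ge f^*$.

**Optimality in the mean.** By convexity and boundedness, $f(x^i)\le f(\bar x^i)+C\Delta_i$. By Lemma 4.1, the weighted mean of $f(x^i)-f^*$ has upper limit at most zero. Its negative part tends to zero, so the weighted mean of $|f(x^i)-f^*|$ tends to zero. In particular, $\liminf f(x^k)=f^*$.

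All cluster points are feasible. Hence for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $i$, the inequality $\operatorname{dist}(x^i,X^*)\ge\varepsilon$ implies $f(x^i)\ge f^*+\varepsilon'$. The relative weight of these indices therefore tends to zero, which proves (4.9).

**The last iterate.** If $X^*=\{x^*\}$, then $V_k\to0$ by (4.9), and $\delta_k\to0$ by (4.4). By (4.10), every cluster point of the bounded sequence $\{\xi^k\}$ is optimal. So $\xi^k\to x^*$, and $\|x^k-\xi^k\|\le\delta_k$ gives $x^k\to x^*$. □

It remains to decide when the residuals come arbitrarily close to zero. This is where the modulus enters. Assumption (H) is no longer in force.

**Theorem 4.2.** *Fix $s>0$, $\beta,\eta\in(0,1)$ and a modulus $\omega$. The following statements are equivalent, where (b)–(d) refer to all dimensions and all starting points.*

*(a) Condition (1.1) holds.*

*(b) For every program of class $\omega$ with a unique solution $x^*$, we have $x^k\to x^*$.*

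*(c) For every program of class $\omega$ with a nonempty bounded solution set, $h(x^k)\to0$.*

*(d) For every program of class $\omega$ with a nonempty bounded solution set, and every $\varepsilon>0$, the test (3.2) is met after finitely many iterations.*

*If (1.1) fails, there are a uniquely solvable program of class $\omega$, with $n=5$, $m=4$ and a linear objective, and a starting point such that*

$$h(x^k)\ge1,\qquad\|u^k(s)-u^k\|/s\ge1\qquad\text{for all }k.\tag{4.12}$$

*Proof.* **(Sufficiency).** Assume (a). If $D^*\ne\emptyset$, the conclusions of (b)–(d) follow from Remark (i). Otherwise (H) holds. By Theorem 4.1 and Remark (ii), it then suffices to prove $\liminf\rho_k=0$.

Suppose instead that $\rho_k\ge\rho>0$ for large $k$. With $r=\gamma\rho/4$, inequality (4.2) gives $E_r(u^{k+1})\le E_r(u^k)-\gamma\Delta_k^2/2$ for these $k$. Hence

$$\sum_k\Delta_k^2<\infty,\qquad\sum_k\alpha_k\Delta_k<\infty,\qquad\alpha_k\to0.\tag{4.13}$$

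For large $k$, the trial point $u'=u^k(\alpha_k/\beta)$ was therefore rejected. Lemma 2.1 gives $\Delta_k\le\|u'-u^k\|\le\Delta_k/\beta$, so

$$\|T(u')-T(u^k)\|>\sqrt\eta\,\beta\rho .$$

On the other hand, $\{x^k\}$ is bounded and $u'-u^k\to0$. Uniform continuity of $\nabla f$ and $G$ on bounded sets, together with $\omega(\Delta_k/\beta)\le\omega(\Delta_k)/\beta$, gives

$$\|T(u')-T(u^k)\|\le o(1)+C\|y^k\|\,\omega(\Delta_k).$$

Thus there is $c>0$ such that

$$\|y^k\|\,\omega(\Delta_k)\ge c\qquad\text{for all large }k.\tag{4.14}$$

The sequence $\{y^k\}$ is unbounded. Put $Y_j=4^j$, and let $k_j$ be the first index with $\|y^{k_j}\|>Y_j$. Since $\Delta_k\to0$, for large $j$ we have $\|y^{k_j}\|\le Y_j+1$, and $\|\bar y^k\|\le Y_{j+2}$ whenever $k_j\le k<k_{j+1}$. For these $j$ define

$$\tau_j=t_{k_{j+1}}-t_{k_j},\qquad\varepsilon_j=p(Y_{j+2})-p(Y_j),\qquad a_j=\omega^{-1}(c/Y_{j+1}).$$

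Then $\sum\varepsilon_j<\infty$ by Lemma 2.3, and $\sum\tau_ja_j<\infty$ by (4.13) and (4.14).

Sum (3.4) over $k_j\le k<k_{j+1}$ with $u=(x_{Y_{j+2}},y_{Y_j})$, and use (2.1). Because all primal points involved are bounded, for large $j$ we get

$$2\varepsilon_j\tau_j\ge\|u^{k_{j+1}}-u\|^2-\|u^{k_j}-u\|^2\ge(3Y_j)^2-(2Y_j+1)^2-O(1)\ge2Y_j^2 .$$

By the Cauchy–Schwarz inequality, $\sum Y_j\sqrt{a_j}\le\sum\sqrt{\varepsilon_j}\sqrt{\tau_ja_j}<\infty$. But $a_j\downarrow0$, and

$$\int_{a_{j+1}}^{a_j}\frac{d\tau}{\sqrt\tau\,\omega(\tau)}\le\frac{2\sqrt{a_j}}{\omega(a_{j+1})}=\frac{32}{c}\,Y_j\sqrt{a_j}.$$

The integral in (1.1) is therefore finite, a contradiction.

**(Necessity).** Suppose the integral is finite. It suffices to obtain (4.12), which contradicts each of (b)–(d). In the example, one variable drives a multiplier to infinity and a second variable then forces very short steps. These steps cannot damp an oscillation in the other three variables.

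*The program.* Put

$$R=\frac{4}{\beta\sqrt\eta},\qquad\theta(Y)=\omega^{-1}(2R/Y)\quad(Y>0).$$

The function $\theta$ is decreasing. For $b>0$, Fubini's theorem gives

$$\int_b^\infty\sqrt{\theta(Y)}\,dY=\int_b^\infty\!\!\int_0^{\theta(Y)}\frac{d\tau}{2\sqrt\tau}\,dY\le R\int_0^{\theta(b)}\frac{d\tau}{\sqrt\tau\,\omega(\tau)}<\infty .$$

In particular, $Y\sqrt{\theta(Y)}\to0$ as $Y\to\infty$. Define

$$\Gamma(b)=b+8\int_{1/(8b)}^\infty\sqrt{\theta(Y)}\,dY,\qquad\text{so that}\qquad\Gamma'(b)=1+b^{-2}\sqrt{\theta(1/(8b))}.$$

This is an increasing bijection of $(0,\infty)$, and $b\,\Gamma'(b)\to0$ as $b\to0$. Let $\phi=\Gamma^{-1}$, extended by zero to $(-\infty,0]$. Then $\phi$ is nondecreasing and $1$-Lipschitz. Set

$$\Phi(\zeta)=\int_0^{\zeta_+}\phi,\qquad\Omega(z)=\int_0^{z_+}\omega .$$

Since $\Phi(\Gamma(b))\ge\int_{b/2}^b\sigma\,\Gamma'(\sigma)\,d\sigma\ge\frac12\sqrt{\theta(1/(4b))}$, we have

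$$Y\phi(\zeta)\ge\tfrac14\quad\Longrightarrow\quad\Phi(\zeta)\ge\tfrac12\sqrt{\theta(Y)}.\tag{4.15}$$

On $X=\{(x_1,x_2,x_3,z,\zeta)\mid z\ge0\}$ consider

$$\min\big\{-2R(x_1+x_2+x_3)-z-\zeta\ \big|\ x_1\le0,\ x_2\le0,\ x_3\le0,\ \Omega(z)+\Phi(\zeta)\le0\big\}.$$

The data are convex and continuously differentiable. The program is of class $\omega$, because $\omega$ is subadditive and $\tau=O(\omega(\tau))$ on bounded intervals. Feasibility forces $z=0$ and $\zeta\le0$, so the origin is the only solution.

Call the multipliers $y_1,y_2,y_3,Y$, and put $q_j=x_j+\mathrm i(y_j-2R)\in\mathbb C$. The components of $T$ are

$$T_{q_j}=-\mathrm iq_j,\qquad T_z=Y\omega(z)-1,\qquad T_\zeta=Y\phi(\zeta)-1,\qquad T_Y=-\Omega(z)-\Phi(\zeta).$$

Start from $z=0$, $Y=Y^0$, $\zeta=\Gamma(1/Y^0)$ and $q_j=Re^{2\pi\mathrm ij/3}$. We claim that, if $Y^0$ is large enough, every iterate satisfies

$$z=0,\qquad Y\ge Y^0,\qquad\tfrac12\le\mu:=Y\phi(\zeta)\le2,\qquad R/2\le|q_j|\le R.\tag{4.16}$$

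Assume this up to the current iterate $u=u^k$. Below, $o(1)$ refers to $Y^0\to\infty$, uniformly over all $u$ satisfying (4.16) and all $\alpha\le\theta(Y)$. In this sense $Y\alpha$, $\zeta$ and $\Phi(\zeta)$ are $o(1)$. For large $Y^0$,

$$R/2\le\|T(u)\|\le\sqrt{3+3R^2}\le2R .$$

*The line search.* For every $\alpha>0$, the point $u(\alpha)$ has $z$-coordinate $\alpha$ and last multiplier at least $Y$. Therefore $\|T(u(\alpha))-T(u)\|\ge Y\omega(\alpha)$, while $\|u(\alpha)-u\|\le2R\alpha$. Acceptance in (3.1) thus forces

$$\alpha_k\le\theta(Y)<s.\tag{4.17}$$

For $\alpha\le\theta(Y)$ the projection is inactive, so $u(\alpha)=u-\alpha T(u)$. The $z$-component of $T(u(\alpha))-T(u)$ is $Y\omega(\alpha)+o(1)$, and all other components are $o(1)$. If $Y\omega(\alpha)\le1/\beta$, then $\alpha\le\theta(Y)$ and

$$\|T(u(\alpha))-T(u)\|\le2/\beta=\sqrt\eta\,R/2\le\sqrt\eta\,\|T(u)\| ,$$

so $\alpha$ satisfies (3.1). Since $\alpha_k/\beta$ was rejected, $Y\omega(\alpha_k/\beta)>1/\beta$. Concavity now gives

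$$Y\omega(\alpha_k)>1.\tag{4.18}$$

*The update.* Write $\alpha=\alpha_k$. A bar marks the coordinates of $\bar u^k$, and a plus marks those of $u^{k+1}$. By (4.18),

$$z^+=\max\{0,\ \alpha(1-\bar Y\omega(\alpha))\}=0 .$$

Next, $Y^+=Y+\alpha(\Omega(\alpha)+\Phi(\bar\zeta))$ and $Y\phi(\bar\zeta)\ge\mu-Y\alpha\ge1/4$. By (4.15),

$$\tfrac12\alpha\sqrt{\theta(Y)}\le Y^+-Y\le\alpha\le1.\tag{4.19}$$

Also $\zeta^+=\zeta+\alpha(1-\mu+o(1))$ and $\mu^+=\mu+o(1)$. There are three cases.

- If $3/4\le\mu\le3/2$, then $\mu^+\in[1/2,2]$.
- If $\mu<3/4$, both $\zeta$ and $Y$ increase, so $\mu\le\mu^+\le2$.
- If $\mu>3/2$, then $\zeta-\zeta^+\ge\alpha/4$. For large $Y^0$ we have $b\,\Gamma'(b)\le1$ on $(0,2/Y^0]$. Hence
$$\ln\frac{\phi(\zeta)}{\phi(\zeta^+)}\ge\zeta-\zeta^+\ge\frac\alpha4\ge\frac\alpha Y\ge\ln\frac{Y^+}{Y},$$
so $1/2\le\mu^+\le\mu$.

Let $Y^i$ denote the last multiplier at iteration $i$. By (4.17) and (4.19),

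$$\sum_{i\le k}\alpha_i^2\le2\sum_{i\le k}\sqrt{\theta(Y^i)}\,(Y^{i+1}-Y^i)\le2\int_{Y^0-1}^\infty\sqrt{\theta(Y)}\,dY\le\tfrac12$$

for large $Y^0$. Finally, $q_j^+=(1+\mathrm i\alpha-\alpha^2)q_j$. The projection is again inactive, because this factor has squared modulus $1-\alpha^2+\alpha^4\le1$. Consequently,

$$R^2\ge|q_j^+|^2\ge R^2\prod_{i\le k}(1-\alpha_i^2)\ge R^2/2 .$$

This proves (4.16) for all iterates.

All three $q_j$ are multiplied by the same factors, so they always form an equilateral triangle centered at zero. One of them has real part at least $|q_j|/2\ge R/4>1$. Thus $h(x^k)\ge1$. Moreover, the $z$-coordinate of $u^k(s)-u^k$ equals $s$. This proves (4.12). □

**Corollary 4.1.** *Let $0<\nu\le1$. The primal iterates of PEGM converge to the solution, from every starting point and for every uniquely solvable program whose constraint gradients are $\nu$-Hölder continuous on bounded sets, if and only if $\nu\ge1/2$. For a modulus equal to $\sqrt\tau\,\ln^p(1/\tau)$ near zero, the corresponding condition is $p\le1$.*

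Theorem 4.1 and Remark (i) also identify which part of the sequence diverges in Sun's existence criterion.

**Corollary 4.2.** *If $X^*$ is nonempty and bounded, then $\{x^k\}$ is bounded, and $D^*=\emptyset$ if and only if $\{y^k\}$ is unbounded.*

A large value of $\|u^k\|$ is therefore not in itself a reason to abandon the computation. If the solution is unique and the program is of class $\omega$ for a modulus satisfying (1.1), the primal iterates converge to that solution even when the multipliers are unbounded. This covers every uniquely solvable program with twice continuously differentiable constraints. Whether (1.1) also implies $\operatorname{dist}(x^k,X^*)\to0$ for every nonempty bounded solution set is not settled here.
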